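# Separating Ad-hoc Links from Latent Factors of Any Dimension: A $\log^2 n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suh, Huo, Heim and Seversky describe a citation network by a logistic latent factor model plus a sparse set of ad-hoc links. We determine when the two kinds of links can be told apart in a single network. The ad-hoc links are placed at random, about $b$ per node. The latent part may have any number of factors and arbitrarily small link probabilities; we ask only that its logits, including the diagonal, be bounded above by $O(\log n)$. If $b\gg\log^2 n$, a convex program labels the links asymptotically as well as an oracle that knows the latent factors. If $1\le b\ll\log^2 n$, there are models in which the oracle is almost always right, while no procedure does asymptotically better than calling every link topical. We obtain the minimax regret up to universal constants. A companion result shows that latent space networks of unrestricted dimension and diameter can be estimated consistently if and only if the average degree is much larger than $\log^2 n$. We also treat an unknown ad-hoc rate, directed links, and topical links that follow no stochastic model.

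## 1 Introduction

We observe a network on $n$ papers, and write $X_{ij}=1$ when papers $i$ and $j$ are linked. Let $\sigma(x)=e^x/(1+e^x)$. Suh, Huo, Heim and Seversky [1] proposed the model

$$\mathbb P(X_{ij}=1)=\sigma\big(\alpha+f_i^TDf_j+S_{ij}\big).\tag{1}$$

Here $f_i\in\{0,1\}^K$ lists the topics of paper $i$, the matrix $D$ is diagonal and positive, and the sparse matrix $S$ creates ad-hoc links that the topics do not explain. The model is meant to answer a question about individual citations: which are topical, and which are ad hoc?

The theory in [1] does not answer this question. Its Theorem 4.4 assumes a strongly convex loss and requires an $L_1$ penalty $\gamma\ge 2\|X-P^*\|_\infty/n$, where $P^*$ holds the true link probabilities. Every partial derivative of that loss is smaller than $1/n$ in absolute value. Hence the estimate of $S$ vanishes off the diagonal once a single link of probability at most $1/2$ is observed. There is also a more basic difficulty. An ad-hoc link can be recognized only where a topical link is very unlikely, and at such pairs the logistic loss has almost no curvature.

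We answer the question for randomly placed ad-hoc links, with no condition on curvature, rank, eigengaps or incoherence. Suppose that there are about $s$ ad-hoc links, or $b$ per node, where $1\le b\le n^{1-c}$ for a constant $c>0$. Suppose also that the latent logits are at most $O(\log n)$. We prove that the minimax number of mistakes beyond those of the oracle has order

$$s\cdot\min\Big\{1,\ \Big(\frac Kb\Big)^{1/2},\ \Big(\frac{\log^2 n}{b}\Big)^{1/4}\Big\}.$$

The last term does not involve $K$, and a polynomial-time procedure attains it. The number of topical links does not appear at all.

Our results differ from the closest earlier work in the following respects.

1. Ma and Ma [2] study the same family of latent kernels, without ad-hoc links. They bound the logits on both sides, and their error bounds grow exponentially with the bound on the logits. Two-sided bounds persist in recent analyses such as [3]. Bounds for one-bit matrix completion [4, 5] grow with the nuclear norm or max norm of the logit matrix, and therefore with the diameter of the latent configuration. Spencer and Shalizi [6] allow unbounded positions in fixed dimension. Our convex programs have guarantees that involve neither dimension nor diameter.

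2. Classical low-rank plus sparse decomposition [7, 8] observes real entries of the sum. We observe one bit per entry, so even the oracle makes mistakes.

3. The removal of random links from geometric graphs has been studied for cycles and doubling spaces [9, 10, 11]. We compete with the oracle for every configuration in the class, with leading constant one.

Several ingredients are borrowed. We use Schoenberg's theorem on exponentials of kernels [12], and we use Grothendieck's inequality as in [13, 14]. Convex losses with a linear term on the unlabeled sample come from positive-unlabeled learning [15]; see [16] for positive-unlabeled matrix completion. Integrating a monotone link to obtain a convex loss goes back to [17]. The main new step is to estimate a high entrywise root of the odds matrix. This turns an unbounded parameter set into a bounded one with no approximation error. It costs one logarithmic factor, and we prove that this factor is necessary.

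Section 2 sets up the model, and Section 3 defines the estimators. Section 4 states the upper and lower bounds. Section 5 covers computation and tuning, and Section 6 gives applications. Open questions are in Section 7, and the proofs are in Section 8.

## 2 Model Formulation

Unmarked sums run over the $N=\binom n2$ pairs $i<j$, and $n\ge3$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Let $\mathcal C_K(B)$ be the set of $n\times n$ matrices of the form

$$\Theta_{ij}=\alpha_i+\alpha_j+v_i^Tv_j,\qquad \alpha_i\in\mathbb R,\quad v_i\in\mathbb R^K,\quad \max_i\Theta_{ii}\le B,$$

and let $\mathcal C(B)=\bigcup_K\mathcal C_K(B)$. No lower bound is placed on the entries.

The latent part of (1) belongs to $\mathcal C_K(B)$ with $B=\alpha+\max_i f_i^TDf_i$. The class $\mathcal C(B)$ also contains every distance model $\Theta_{ij}=\beta_i+\beta_j-\mathrm{dist}(i,j)$ with $2\max_i\beta_i\le B$ and a distance of negative type, meaning one whose square root embeds isometrically in Hilbert space. Examples are Euclidean, squared Euclidean, $L_1$, tree, spherical and real hyperbolic distances, in every dimension [12, 19].

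Put $P_{ij}=\sigma(\Theta_{ij})$. We draw mutually independent variables

$$T_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad A_{ij}\sim\mathrm{Bernoulli}(\epsilon),\qquad\text{and observe}\quad X_{ij}=\max(T_{ij},A_{ij}).\tag{2}$$

This corresponds to (1) with $S_{ij}=+\infty$ on a random support. A link is *topical* if $T_{ij}=1$. It is *ad hoc* if $Z_{ij}:=X_{ij}-T_{ij}=1$. We write

$$s=\epsilon N,\qquad b=\epsilon n,\qquad \rho=\frac{\epsilon}{1-\epsilon},\qquad \Lambda=B+\log\frac1\epsilon .$$

A procedure sees $X$ and flags some links as ad hoc. Its loss $\mathrm{err}$ is the number of flagged topical links plus the number of unflagged ad-hoc links. By Bayes' rule,

$$\mathbb P(Z_{ij}=1\mid X)=X_{ij}\pi_{ij},\qquad \pi_{ij}=\frac{\epsilon}{\epsilon+e^{\Theta_{ij}}}.\tag{3}$$

The oracle knows $\Theta$ and $\epsilon$, and flags the links with $\pi_{ij}>1/2$. Its expected loss, which no procedure can beat, is

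$$\mathrm{OPT}=\sum\min\{P_{ij},\ \epsilon(1-P_{ij})\}\le s .$$

## 3 Estimation

Maximizing the likelihood of (2) raises three difficulties.

1. The set $\mathcal C(B)$ is unbounded, and the likelihood is nearly flat at very negative logits.
2. The log-likelihood is not concave in $\Theta$ when $\epsilon>0$.
3. The noise in its gradient grows with the total number of links, which may be far larger than $s$.

To handle the first, fix $M\ge\Lambda$ and take as the parameter

$$Y^*_{ij}=\big(e^{\Theta_{ij}}/\epsilon\big)^{1/M}.$$

Lemma 8.1 shows that $Y^*$ lies in the compact convex set

$$\mathcal Y=\{Y\succcurlyeq0:\ Y_{ij}\ge0,\ Y_{ii}\le3\ \text{ for all } i,j\}.$$

Let $\phi(y)=1/(1+y^M)$ and $\Phi(y)=\int_0^y\phi$. Then $\pi_{ij}=\phi(Y^*_{ij})$. To handle the other two difficulties, we replace the likelihood by

$$\widehat Y\in\arg\min_{Y\in\mathcal Y}\ \sum\big\{\rho(1-X_{ij})Y_{ij}-X_{ij}\Phi(Y_{ij})\big\}.\tag{4}$$

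The objective is convex because $\phi$ decreases. We set $\hat\pi_{ij}=\phi(\widehat Y_{ij})$ and flag the links with $\hat\pi_{ij}>1/2$, that is, with $\widehat Y_{ij}<1$.

To estimate $P$ itself, take $M=B+\log n$ and $p(y)=y^M/(n+y^M)$. We set $\widehat P_{ij}=p(\widetilde Y_{ij})$, where

$$\widetilde Y\in\arg\min_{Y\in\mathcal Y}\ \sum\Big\{\int_0^{Y_{ij}}p(y)\,dy-\frac{X_{ij}-\epsilon}{1-\epsilon}\,Y_{ij}\Big\}.\tag{5}$$

Neither program involves the number of factors.

## 4 Non-asymptotic error bounds of the estimators

**Assumption 4.1 (Latent component).** We have $\Theta\in\mathcal C(B)$ for a known $B\ge2$.

**Assumption 4.2 (Ad-hoc component).** The network follows (2) with $\epsilon\le1/2$.

Some bound on the diagonal is needed. For any adjacency matrix $X$, the logits $\lambda(2X+2nI-\mathbf 1\mathbf 1^T)$ have the required form and generate exactly $X$ as $\lambda\to\infty$. We treat $\epsilon$ as known until Section 5.2.

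**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, let $\epsilon>0$, $M\ge\Lambda$ and $\Delta=13M\sqrt{ns}$. Then (4) satisfies*

$$\mathbb E\sum X_{ij}(\hat\pi_{ij}-\pi_{ij})^2\le\Delta,\qquad 
\mathbb E\,\mathrm{err}\le \mathrm{OPT}+\sqrt{8\Delta\,\mathrm{OPT}}+4\Delta .$$

With $M=\Lambda$ we have $\Delta/s\asymp\Lambda/\sqrt b$. The excess over the oracle is therefore $o(s)$ when $b\gg\Lambda^2$. The next theorem shows that this is optimal. Define the minimax regret

$$\mathcal R=\inf_{\text{procedures}}\ \sup_{\Theta\in\mathcal C_K(B)}\big(\mathbb E\,\mathrm{err}-\mathrm{OPT}\big).$$

**Theorem 4.4.** *For all $K\ge2$, $B\ge2$ and $0<\epsilon\le1/2$,*

$$\frac{\mathcal R}{s}\asymp\min\Big\{1,\ \Big(\frac Kb\Big)^{1/2},\ \Big(\frac{\Lambda^2}b\Big)^{1/4}\Big\}.\tag{6}$$

*Moreover, $\mathcal R/s\to1$ along any sequence with $\epsilon\to0$, $b\ge1$ and $b=o(\min\{K,\Lambda^2\})$. Both lower bounds hold already for logits of the form $\alpha+f_i^TDf_j$ with binary $f_i$.*

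Suppose that $B=O(\log n)$, that $b\ge1$, and that $K$ is unrestricted. Then $\mathcal R/s\to0$ if $b\gg\log^2n$, and $\mathcal R/s\to1$ if $b\ll\log^2n$. In the second case the proof gives random models on which the oracle makes $o(s)$ mistakes on average, while every procedure makes at least $(1-o(1))s$.

We turn to the latent component. We measure error by $\mathsf H^2=\sum(\widehat P_{ij}^{1/2}-P_{ij}^{1/2})^2$. For $1\le a\le n$ put $m=a(n-1)/2$. The condition $\sum P_{ij}\le m$ says that the average topical degree is at most $a$ in expectation.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, with $\epsilon=0$ allowed, suppose that $\sum P_{ij}\le m$. If (5) is run after an adversary has changed at most $t$ pairs of $X$, then*

$$\mathbb E\,\mathsf H^2\le (B+\log n)\big(26\sqrt{n(m+s)}+6t\big)+n/2 .\tag{7}$$

*For $t=0$ and $n\ge30$, the minimax risk $\mathcal H$ over this class satisfies*

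$$\min\Big\{1,\ \Big(B+\log\frac na\Big)\frac{\sqrt{a+b}}a\Big\}\lesssim\frac{\mathcal H}m\lesssim\min\Big\{1,\ (B+\log n)\frac{\sqrt{a+b}}a\Big\}.\tag{8}$$

For $B=O(\log n)$, it follows that $\mathcal H/m\to0$ if and only if $a^2/(a+b)\gg\log^2n$. Indeed, $a^2/(a+b)=O(\log^2 n)$ forces $a=O(\sqrt n\log n)$, so that $\log(n/a)\asymp\log n$. With no ad-hoc links, the condition is $a\gg\log^2n$. With $\epsilon=0$, the bound (7) also covers model (1) for every fixed $S$ with $t$ nonzero entries above the diagonal, whatever their signs and sizes.

Finally, (4) has a guarantee that needs no stochastic model.

**Theorem 4.6.** *Let $X=T+Z$ be any division of the links of any graph into two classes. Let $M\ge2$ and $\rho>0$, and put*

$$U_{ij}=Z_{ij}-\rho(1-X_{ij}),\qquad \Gamma=\sup_{Y\in\mathcal Y}\Big|\sum U_{ij}Y_{ij}\Big|.$$

*Then (4) satisfies*

$$\mathrm{err}\le9\inf_{H\in\mathcal C(M)}\sum\big\{T_{ij}\log(1+e^{-H_{ij}})+Z_{ij}\log(1+e^{H_{ij}})\big\}+6M\Gamma .$$

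*If $T$ is any fixed graph, ad-hoc links are added as in (2) with $\epsilon\le 1/2$, and $\rho=\epsilon/(1-\epsilon)$, then $\mathbb E\Gamma\le26\sqrt{ns}$.*

The infimum is the loss of the best latent factor classifier trained on the true labels, which the program never sees. By Grothendieck's inequality, $\Gamma$ is at most a constant times the cut norm of $U$. Thus it suffices that the ad-hoc links be evenly spread.

## 5 Computation

### 5.1 Solving the programs

Both objectives are sums of $N$ convex functions with second derivatives at most $M$, and all entries of matrices in $\mathcal Y$ lie in $[0,3]$. The Frank–Wolfe method therefore reaches duality gap at most $1$ in $O(MN)$ iterations [20]. Each iteration solves a linear semidefinite program approximately. Our proofs use only first-order optimality, so a gap of $1$ adds $O(M)$ to $\Delta$ and to the upper bounds in (7) and Theorem 4.6. The running time is polynomial in $n$ and $M$.

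### 5.2 Choosing the tuning parameter

Suppose now that $\epsilon\in[1/n,1/2]$ is unknown. Take $M=B+\log n$, fix an accuracy $\eta\in(0,1/4]$, and let

$$g(x)=\min\big\{1,\max\{0,\tfrac12+(x-\tfrac12)/\eta\}\big\}.$$

For each $r\in\{1/N,2/N,\dots,1\}$, solve (4) with $r$ in place of $\rho$. Put $g_{ij}=g(\hat\pi_{ij})$ and compute

$$u(r)=\sum X_{ij}g_{ij},\qquad w(r)=\sum(1-X_{ij})g_{ij}.$$

Call $r$ admissible if $w(r)\ge\frac12\sum(1-X_{ij})>0$. Select an admissible $r$ that minimizes $u(r)/w(r)^2$, and flag each link with probability $g_{ij}$. If no value is admissible, flag nothing. The ratio adapts the precision-times-recall criterion of Lee and Liu [18]. No data are held out.

**Theorem 5.1.** *Under Assumptions 4.1 and 4.2, let $\epsilon\ge1/n$ and $z_0=\sum Z_{ij}$. There is a random variable $R\ge0$ with*

$$\mathbb ER\le(1+8\eta)\,\mathrm{OPT}+C M\sqrt{ns}/\eta,$$

*where $C$ is universal, such that the following holds. Whenever $2R<z_0$, the loss of the selected rule, averaged over its coin flips, is at most $R(1+2R/z_0)$.*

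Thus the selected rule has loss at most $(1+o(1))R$ when $R=o(z_0)$. A condition of this kind cannot be avoided, because an Erdős–Rényi graph may be entirely topical or entirely ad hoc.

### 5.3 A computational limit

When the oracle is nearly perfect, the bound in Theorem 4.3 has order $\Lambda\sqrt{ns}$. At $\epsilon=1/2$ and $B=O(\log n)$, this is $O(n^{3/2}\log n)$. The exponent is optimal for efficient procedures under the planted clique hypothesis. That hypothesis says that, for each fixed $\gamma\in(0,1/2)$, no randomized polynomial-time test detects a clique of size $\lfloor n^{1/2-\gamma}\rfloor$ planted in $G(n,1/2)$ with vanishing error.

**Proposition 5.2.** *Assume the planted clique hypothesis, and let $\epsilon=1/2$ and $c\in(0,1)$. There is a constant $C$ such that no polynomial-time procedure achieves $\mathbb E\,\mathrm{err}\le n^{3/2-c}$ for all large $n$ and all $\Theta\in\mathcal C(C\log n)$ with $\mathrm{OPT}\le1$.*

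Related reductions for many planted cliques appear in [21, 22].

## 6 Applications

### 6.1 Citation networks

In model (1), suppose that a fraction $\tau$ of the pairs share a topic. Then $\mathrm{OPT}\le\tau s+Ne^\alpha$, and Theorem 4.3 with $M=\Lambda$ gives

$$\mathbb E\,\mathrm{err}/s\lesssim\tau+e^\alpha/\epsilon+\Lambda/\sqrt b .$$

The topics may have any sizes and overlaps, and they need not be identifiable.

The upper bounds also cover directed citations, which were left open in [1]. Suppose that $i$ cites $j$ with latent logit $\alpha_i+\alpha_j'+v_i^Tv_j'$. Split each paper into a citing node and a cited node, and impose Assumption 4.1 on these $2n$ nodes. Restrict all sums to the set $\Omega$ of possible citations, for example those that point backward in time. The proofs of Theorem 4.3, inequality (7) and Theorem 4.6 are unchanged, with $2n$ nodes and $s=\epsilon|\Omega|$.

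### 6.2 Small-world networks in growing dimension

Place the nodes independently and uniformly on the $d$-dimensional sphere. Let $\tau$ be the probability that two nodes lie within geodesic distance $r$. Join each such pair with probability $p_0$, and add ad-hoc links at rate $\epsilon\in[1/n,1/2]$. This model has a hard cutoff and is not logistic.

Apply Theorem 4.6 with

$$M=2(d+1)\log n,\qquad H_{ij}=2\big(1+d-d\cdot\mathrm{dist}(i,j)/r\big)\log n .$$

Topical links have $H_{ij}\ge2\log n$. Pairs at distance at least $(1+2/d)r$ have $H_{ij}\le-2\log n$. Together these contribute at most $1$ to the logistic loss.

Enlarging the radius of a cap by a factor $x\ge1$ multiplies its volume by at most $x^d$. Hence the expected number of ad-hoc links shorter than $(1+2/d)r$ is at most $e^2\tau s$, and each contributes at most $M+1$. Therefore

$$\mathbb E\,\mathrm{err}\lesssim d\log n\,\big(\tau s+\sqrt{ns}\big).$$

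This is a vanishing fraction of the expected number $p_0\tau N$ of topical links when

$$p_0/\epsilon\gg d\log n\qquad\text{and}\qquad n\tau^2p_0^2/\epsilon\gg d^2\log^2n .$$

For $d=1$, the second condition has the scaling of the low-degree recovery barrier of Mao, Wein and Zhang [11], which is proved for $p_0^2=O(\epsilon)$. Their algorithm estimates the neighbor relation on all pairs, whereas we label observed links. Their matching guarantee requires $d=1$ and $p_0\asymp\epsilon$.

## 7 Discussion

When the number of factors is unrestricted, ad-hoc links become identifiable only when there are enough of them. A few random links per node look like the output of a high-dimensional latent structure. Well above $\log^2n$ links per node, no latent structure in the class can imitate them.

Several questions remain. First, our procedure for the term $(K/b)^{1/2}$ in (6) uses exhaustive search. Second, we separate the links and estimate their probabilities, but we do not recover $K$ or the vectors $f_i$, which would require further assumptions. Third, the sharp bounds concern ad-hoc effects of infinite strength with a common rate. Finally, Lemma 8.1 uses positive semidefiniteness, so general disassortative factors need a different argument.

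## 8 Appendix

We first collect standard tools and two short lemmas (Section 8.1), and then prove the lemma behind the lower bounds (Section 8.2). The remaining sections prove the stated results. Subscripts $ij$ are often omitted inside sums.

### 8.1 Preliminary

Let $\varsigma_{ij}$ be independent uniform signs, and let $c_{ij}$ be real numbers with $\|c\|^2=\sum c_{ij}^2$. We use four known results.

- **Grothendieck's inequality** [23]. For vectors $u_i$ of norm at most one, $|\sum c_{ij}u_i^Tu_j|\le1.783\max_{x,y\in\{\pm1\}^n}\sum c_{ij}x_iy_j$.
- **Contraction** [24, Theorem 4.12]. If $f$ is $L$-Lipschitz and $f(0)=0$, then $\mathbb E\sup_{Y\in\mathcal Y}|\sum\varsigma\, c\,f(Y)|\le2L\,\mathbb E\sup_{Y\in\mathcal Y}|\sum\varsigma\, c\,Y|$.
- **VC bounds** [25, 26]. A family of sets in which membership is decided by one quadratic inequality in $k$ real parameters has VC dimension $O(k)$. A family $\mathcal G$ of VC dimension at most $\nu\ge1$ satisfies $\mathbb E\sup_{G\in\mathcal G}|\sum_G\varsigma\, c|\lesssim\sqrt\nu\,\|c\|$.
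- **Marton's inequality** [27]. A law $\mu$ on $\{\pm1\}^d$ can be coupled with the uniform law $\mu_0$ so that the expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(\mu\|\mu_0)/2}$.

**Lemma 8.1** (after Schoenberg [12]). *If $M>0$ and $H\in\mathcal C(M)$, then $(e^{H_{ij}/M})_{i,j}\in\mathcal Y$.*

*Proof.* Write $H_{ij}=\alpha_i+\alpha_j+v_i^Tv_j$. The matrix $(e^{v_i^Tv_j/M})$ is a positive combination of entrywise powers of a Gram matrix. It is therefore positive semidefinite by the Schur product theorem. Multiplying on both sides by $\mathrm{diag}(e^{\alpha_i/M})$ preserves this property. The resulting entries are positive, and the diagonal entries are at most $e<3$. ∎

**Lemma 8.2.** *Let $W_{ij}$ be independent and centered, with $\sum\mathbb EW_{ij}^2\le V$. Let $f$ be $L$-Lipschitz with $f(0)=0$. Then*

$$\mathbb E\sup_{Y\in\mathcal Y}\Big|\sum WY\Big|\le18\sqrt{nV},\qquad 
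\mathbb E\sup_{Y\in\mathcal Y}\Big|\sum Wf(Y)\Big|\le36L\sqrt{nV}.$$

*Proof.* Symmetrization replaces $W$ by $\varsigma W$ at the cost of a factor $2$. Given $W$, each of the $4^n$ sums $\sum\varsigma_{ij}W_{ij}x_iy_j$ is sub-Gaussian with variance proxy $\|W\|^2$. Their expected maximum is at most $\sqrt{4n\log2}\,\|W\|$. Grothendieck's inequality gives

$$\mathbb E_\varsigma\sup_{Y\in\mathcal Y}\Big|\sum\varsigma WY\Big|\le3\cdot1.783\sqrt{4n\log 2}\,\|W\|\le9\sqrt n\,\|W\|.$$

Since $\mathbb E\|W\|\le\sqrt V$, the first claim follows. For the second, apply contraction after symmetrizing. ∎

When ad-hoc links are added as in (2), the matrix $U$ of Theorem 4.6 satisfies

$$U_{ij}=(1-T_{ij})\frac{A_{ij}-\epsilon}{1-\epsilon}.\tag{9}$$

Whether $T$ is fixed or drawn as in (2), these variables are independent and centered, with total variance at most $\rho N\le2s$.

### 8.2 Lemma 8.3

Fix $q\in(0,1/2]$, $h>0$ and an integer $d\ge1$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1\}^d$, and set

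$$H_{ij}=\frac h{\sqrt d}\,\xi_i^T\xi_j,\qquad\Theta_{ij}=\log q+H_{ij}.\tag{10}$$

Encode each coordinate of $\xi_i$ as membership in one of two topics. This gives $f_i\in\{0,1\}^{2d}$ with $f_i^Tf_j=(d+\xi_i^T\xi_j)/2$. Hence $\Theta_{ij}=\alpha+f_i^TDf_j$ with $D=(2h/\sqrt d)I$ and $\alpha=\log q-h\sqrt d$. In particular,

$$\Theta\in\mathcal C_K(B)\quad\text{whenever}\quad 2d\le K\ \text{ and }\ h\sqrt d\le B+\log(1/q).\tag{11}$$

For $i\ne j$ we have $1\le\mathbb Ee^{\lambda H_{ij}}\le e^{\lambda^2h^2/2}$ for every real $\lambda$. Consequently,

$$\mathbb E(e^{H_{ij}}-1)^2\le e^{2h^2}-1.\tag{12}$$

**Lemma 8.3.** *Draw $\Theta$ from (10) and $X$ from (2), and let $\kappa\ge nq^2/(q+\epsilon)$. Fix $i<j$ and write $H=H_{ij}$. Let $\delta\in\{\pm1\}$ depend only on independent randomness and on the entries of $X$ at pairs other than $\{i,j\}$.*

*(a) On an extended probability space there is a variable $H'$, distributed as $H$ and independent of $\delta$, such that*

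$$\mathbb E|H-H'|\le2h\Big(\frac{\kappa(e^{2h^2}-1)}{2d}\Big)^{1/4}.$$

*(b) If $d\le\kappa$ and $h=\sqrt{d/\kappa}/100$, then $\zeta=|H|\,\mathbb 1\{|H|\le1,\ \delta H<0\}$ satisfies $\mathbb E\zeta\ge h/7$.*

*Proof.* (a) Let $\mathcal D=(\xi_k,X_{ik})_{k\ne i,j}$, and let $I$ be the mutual information between $\xi_i$ and $\mathcal D$. A pair with $H_{ik}=x$ is linked with probability $Q(x)=(\epsilon+qe^x)/(1+qe^x)$. Bounding the divergence between Bernoulli laws by the chi-square divergence gives

$$\mathrm{KL}\big(Q(x)\,\|\,Q(0)\big)\le\frac{(Q(x)-Q(0))^2}{Q(0)(1-Q(0))}=\frac{(1-\epsilon)q^2(e^x-1)^2}{(q+\epsilon)(1+qe^x)^2}.$$

Mutual information is at most the expected divergence from any reference law that does not depend on $\xi_i$. Condition on the vectors $\xi_k$ with $k\ne i,j$, and use the product of $\mathrm{Bernoulli}(Q(0))$ laws as the reference. By (12), we obtain $I\le\kappa(e^{2h^2}-1)$.

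Given $\mathcal D$, use Marton's inequality and fresh randomness to couple $\xi_i$ with a uniform vector $\xi'$. By Jensen's inequality, $\mathbb E\|\xi_i-\xi'\|^2\le4\sqrt{dI/2}$. Put $H'=(h/\sqrt d)\,\xi'^T\xi_j$. Since $\xi_j$ is independent of $(\xi_i,\xi')$,

$$\mathbb E(H-H')^2=\frac{h^2}d\,\mathbb E\|\xi_i-\xi'\|^2\le4h^2\sqrt{I/(2d)}.$$

This proves the stated inequality.

Given $\mathcal D$, the pair $(\xi_i,\xi')$ is independent of $\xi_j$ together with all entries of $X$ that do not involve $i$. Hence $\xi'$ remains uniform after conditioning on these as well. It follows that $H'$ has the law of $H$ and is independent of $\delta$.

(b) Here $h\le1/100$, so $e^{2h^2}-1\le3h^2$. Since $\mathbb E\,\delta H'=0$, part (a) gives

$$\mathbb E\,\delta H\le2h\,(1.5\cdot10^{-4})^{1/4}\le h/4 .$$

From $\mathbb EH^2=h^2$ and $\mathbb EH^4\le3h^4$, Hölder's inequality gives $\mathbb E|H|\ge h/\sqrt3$. Therefore

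$$\mathbb E\zeta\ge\tfrac12\,\mathbb E(|H|-\delta H)-\mathbb EH^2\ge\tfrac12\big(3^{-1/2}-\tfrac14\big)h-\tfrac h{100}\ge\tfrac h7 .\qquad∎$$

### 8.3 Proof of Theorem 4.3

Lemma 8.1, applied to $H_{ij}=\Theta_{ij}-\log\epsilon$, shows that $Y^*\in\mathcal Y$. Define

$$W_{ij}=X_{ij}\pi_{ij}-\rho(1-X_{ij}).$$

Both terms have mean $\epsilon(1-P_{ij})$. Thus $W_{ij}$ is centered, and

$$\mathbb EW_{ij}^2=\epsilon(1-P_{ij})(\pi_{ij}+\rho)\le2\epsilon .$$

This bound holds however large $P_{ij}$ is, which is why the number of topical links plays no role.

First-order optimality in (4) reads $\sum\{\rho(1-X)-X\hat\pi\}(Y^*-\widehat Y)\ge0$. Since $\rho(1-X)=X\pi-W$, this is equivalent to

$$\sum X(\pi-\hat\pi)(\widehat Y-Y^*)\le\sum W(\widehat Y-Y^*).\tag{13}$$

We have $\mathbb E\sum WY^*=0$. By Lemma 8.2, the right side of (13) has mean at most $18\sqrt{2ns}\le26\sqrt{ns}$.

With $x=y^M$ we have $|\phi'(y)|=Mx^{1-1/M}/(1+x)^2$. Since $M\ge2$, we have $x^{1-1/M}\le\max(\sqrt x,x)$, and so $|\phi'|\le M/2$. As $\phi$ is decreasing, every pair satisfies

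$$(\hat\pi-\pi)^2\le\tfrac M2(\pi-\hat\pi)(\widehat Y-Y^*).$$

Combining this with (13) proves the first claim.

Let $c_{ij}=|2\pi_{ij}-1|$, and let $\mathcal E$ be the set of links on which the procedure and the oracle disagree. By (3),

$$\mathrm{OPT}=\tfrac12\,\mathbb E\sum X(1-c),\qquad\mathbb E\,\mathrm{err}=\mathrm{OPT}+\mathbb E\sum_{\mathcal E}c.$$

On $\mathcal E$ we have $c\le2|\hat\pi-\pi|$, so $\mathbb E\sum_{\mathcal E}c^2\le4\Delta$. We also have $\mathbb E\sum_{\mathcal E}(1-c)^2\le2\,\mathrm{OPT}$. Writing $c=c(1-c)+c^2$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{\mathcal E}c\le\sqrt{8\Delta\,\mathrm{OPT}}+4\Delta.\qquad∎$$

### 8.4 Proof of Theorem 4.4

**Upper bounds.** Flagging nothing has regret at most $s$. If $\Lambda^2\le b$, Theorem 4.3 with $M=\Lambda$ gives regret $\lesssim s(\Lambda^2/b)^{1/4}$, because $\mathrm{OPT}\le s$ and $n/s\asymp1/b$.

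For the remaining term, let $\mathcal G$ consist of the sets $\{ij:\Theta'_{ij}<\log\epsilon\}$ with $\Theta'\in\mathcal C_K(B)$. This family has VC dimension $O(nK)$ and contains the oracle's set. Flagging the links in a set $G$ has loss

$$\sum Z+\sum_G(X-2Z)=\sum Z+\sum_G\{X-2\rho(1-X)\}-2\sum_GU .$$

Choose $G\in\mathcal G$ to minimize the middle sum on the right, which is observable. The resulting loss exceeds the oracle's by at most $4\sup_{G\in\mathcal G}|\sum_GU|$. By (9), symmetrization and the VC bound, this has mean $\lesssim\sqrt{nKs}\asymp s\sqrt{K/b}$.

**Lower bound in (6).** Fix a procedure. Let $\delta_{ij}=-1$ if it flags $ij$ when $X_{ij}$ is set to $1$, and let $\delta_{ij}=1$ otherwise. This sign does not depend on $X_{ij}$. Given $\Theta$ and $\delta_{ij}$, the probability of a mistake at $ij$ is

$$P_{ij}\,\mathbb 1\{\delta_{ij}=-1\}+\epsilon(1-P_{ij})\,\mathbb 1\{\delta_{ij}=1\}.\tag{14}$$

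Use the prior (10) with

$$q=\epsilon,\qquad\kappa=\max(1,b),\qquad d=\big\lfloor\min\{K/2,\ \Lambda\sqrt\kappa,\ \kappa\}\big\rfloor,\qquad h=\frac{\sqrt{d/\kappa}}{100}.$$

Then $d\ge1$, and (11) holds because $h\sqrt d=d/(100\sqrt\kappa)\le\Lambda$. The excess of (14) over the oracle's mistake probability is

$$\frac{\epsilon|e^H-1|}{1+\epsilon e^H}\,\mathbb 1\{\delta H<0\}\ge\epsilon\tanh(|H|/2)\,\mathbb 1\{\delta H<0\}\ge\epsilon\zeta/3 .$$

By Lemma 8.3(b), the regret averaged over the prior is at least $sh/21$. The value of $h$ has the order of the right side of (6).

**The limit $\mathcal R/s\to1$.** Fix $h>0$, and use (10) with

$$q=\epsilon e^{-h^2/2},\qquad\kappa=b,\qquad d=\big\lfloor\min\{K/2,\ \Lambda^2/h^2\}\big\rfloor .$$

Then (11) holds, $d\to\infty$ and $\kappa/d\to0$. Lemma 8.3(a) gives $\mathbb E|H-H'|\to0$, uniformly over procedures. The oracle satisfies

$$\mathbb E\,\mathrm{OPT}/s\le\mathbb E\min\{1,e^{H-h^2/2}\}\le\mathbb Ee^{H/2-h^2/4}\le e^{-h^2/8}.$$

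Fix $L\ge1$ and put $f(x)=\min\{L,e^{x-h^2/2}\}$, which is $L$-Lipschitz. We have $P=\epsilon e^{H-h^2/2}(1-P)$ and $\mathbb EP\le\epsilon$. The mean of (14), divided by $\epsilon$, is therefore at least

$$\mathbb E\big[f(H)\mathbb 1\{\delta=-1\}+\mathbb 1\{\delta=1\}\big]-L\epsilon\ \ge\ \min\{\mathbb Ef(H'),1\}-L\,\mathbb E|H-H'|-L\epsilon .$$

The inequality uses the independence of $H'$ and $\delta$. By the central limit theorem, $\mathbb Ef(H')\to\mathbb E\min\{L,e^{hG-h^2/2}\}$ with $G$ standard normal. This limit tends to $1$ as $L\to\infty$.

Hence every procedure has average loss at least $(1-o(1))s$, and $\liminf\mathcal R/s\ge1-e^{-h^2/8}$. Let $h\to\infty$ and recall that $\mathcal R\le s$. ∎

### 8.5 Proof of Theorem 4.5

**Upper bound.** Now let $Y^*_{ij}=(ne^{\Theta_{ij}})^{1/M}$. Then $p(Y^*_{ij})=P_{ij}$, and $Y^*\in\mathcal Y$ by Lemma 8.1. In terms of the uncorrupted network, put $W=(X-\epsilon)/(1-\epsilon)-P$. These variables are independent and centered, with $\mathbb EW^2\le2(P+\epsilon)$.

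Each changed pair alters one linear coefficient in (5) by at most $2$. First-order optimality therefore gives

$$\sum(\widehat P-P)(\widetilde Y-Y^*)\le\sum W(\widetilde Y-Y^*)+6t .$$

By Lemma 8.2, the right side has mean at most $26\sqrt{n(m+s)}+6t$.

It remains to show that, for $0\le y'<y$,

$$\big(\sqrt{p(y)}-\sqrt{p(y')}\big)^2\le M\,\big(p(y)-p(y')\big)(y-y')+1/n .\tag{15}$$

If $y<1$, the left side is at most $p(y)\le1/n$. If $y\ge1$, Bernoulli's inequality gives

$$p(y')/p(y)\ge(y'/y)^M\ge1-M(y-y').$$

The left side of (15) is at most $(p(y)-p(y'))^2/p(y)$, so (15) holds in this case too.

Summing (15) over pairs proves (7). The estimator $\widehat P=0$ has loss at most $m$, and the upper bound in (8) follows.

**Lower bound.** Let $\Lambda'=B+\log(n/a)$, and use (10) with

$$q=\frac a{2n},\qquad\kappa=\max\Big\{1,\frac{a^2}{a+b}\Big\},\qquad d=\big\lfloor\min\{\Lambda'\sqrt\kappa,\ \kappa\}\big\rfloor,\qquad h=\frac{\sqrt{d/\kappa}}{100}.$$

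Then $\Theta\in\mathcal C(B)$, and Lemma 8.3(b) applies.

On the event $\mathcal A=\{\sum e^{H_{ij}}\le2N\}$ we have $\sum P_{ij}\le m$. The variables $H_{ij}$ are pairwise independent, and $\mathbb Ee^{H_{ij}}\le1.01$. By (12) and Chebyshev's inequality, $\mathbb P(\mathcal A^c)\le4h^2/N$.

Given an estimator, let $\delta_{ij}=1$ if it returns $\widehat P_{ij}\ge q/(1+q)$ when $X_{ij}$ is set to $0$. Let $\delta_{ij}=-1$ otherwise. Since $\zeta\le1$ and $n\ge30$,

$$\mathbb E[\zeta^2\mathbb 1_{\mathcal A}]\ge h^2/49-4h^2/N\ge h^2/100 .$$

Condition on $\Theta$ and $\delta_{ij}$, and suppose that $\zeta>0$. Then $X_{ij}=0$ has probability at least $1/(2+e)>1/5$. On that event, $q/(1+q)$ lies between $\widehat P_{ij}$ and $P_{ij}$. The derivative of $x\mapsto\sqrt{\sigma(\log q+x)}$ is $\gtrsim\sqrt q$ on $[-1,1]$, so the loss at this pair is $\gtrsim q\zeta^2$. Summing over pairs,

$$\mathcal H\gtrsim qNh^2\asymp m\min\{1,\Lambda'/\sqrt\kappa\},$$

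which gives the lower bound in (8). ∎

### 8.6 Proof of Theorem 4.6

Let $\chi(y)=y-\Phi(y)$ and $\psi(y)=\Phi(3)-\Phi(y)$. On $[0,3]$ both are nonnegative, $\chi$ increases and $\psi$ decreases. Substituting $\rho(1-X)=Z-U$ shows that the objective in (4) equals

$$J(Y)-\sum UY-\Phi(3)\sum T,\qquad\text{where}\quad J(Y)=\sum\{T\psi(Y)+Z\chi(Y)\}.$$

Consequently $J(\widehat Y)\le J(Y)+2\Gamma$ for every $Y\in\mathcal Y$.

For $M\ge2$,

$$\chi(1)\ge\tfrac12\int_0^1y^M\,dy\ge\frac1{3M},\qquad\psi(1)\ge\tfrac12\int_1^3y^{-M}\,dy\ge\frac1{3M}.$$

Each mistake thus contributes at least $1/(3M)$ to $J(\widehat Y)$. Hence $\mathrm{err}\le3MJ(Y)+6M\Gamma$.

Take $Y_{ij}=e^{H_{ij}/M}$, which is feasible by Lemma 8.1. The substitution $y=e^{x/M}$, together with $y\le3$, gives

$$M\chi(Y_{ij})\le3\int_{-\infty}^{H_{ij}}\sigma(x)\,dx=3\log(1+e^{H_{ij}}),$$

$$M\psi(Y_{ij})\le3\int_{H_{ij}}^\infty\sigma(-x)\,dx=3\log(1+e^{-H_{ij}}).$$

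This proves the first claim. The bound on $\mathbb E\Gamma$ follows from (9) and Lemma 8.2. ∎

### 8.7 Proof of Theorem 5.1

Fix a grid point $r_*$ with $|r_*-\rho|\le1/N$, and mark its quantities with a star. All losses below are averaged over the coin flips.

**The rule at $r_*$.** Using $r_*$ in place of $\rho$ adds at most $3$ to the right side of (13). Hence $\mathbb E\sum X(\hat\pi-\pi)^2\lesssim M\sqrt{ns}$.

As before, let $c=|2\pi-1|$. The rule can disagree with the oracle only if $c\le\eta+2|\hat\pi-\pi|$. There are two cases for such a link.

- If $c\le2\eta$, then $\min(\pi,1-\pi)\ge1/4$, so $c\le8\eta\min(\pi,1-\pi)$.
- If $c>2\eta$, then $c\le4|\hat\pi-\pi|$, so $c\le c^2/(2\eta)\le8(\hat\pi-\pi)^2/\eta$.

Therefore $\mathbb E\,\mathrm{err}_*\le(1+8\eta)\mathrm{OPT}+O(M\sqrt{ns}/\eta)$.

Put $\Gamma_g=\sup_{Y\in\mathcal Y}|\sum U\,g(\phi(Y))|$. The function $g\circ\phi-1$ vanishes at $0$ and is $M/(2\eta)$-Lipschitz. By (9), Lemma 8.2 and $\mathbb E|\sum U|\le\sqrt{2s}$, we have $\mathbb E\Gamma_g\lesssim M\sqrt{ns}/\eta$. Thus $R=\mathrm{err}_*+4\Gamma_g$ has the required mean.

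**The selection step.** Assume $2R<z_0$, so that $z_0>8\Gamma_g$. For any candidate, write $x=\rho w$ and $z=\sum Zg$. Let $x_0=\rho\sum(1-X)$. Then

$$\mathrm{err}=u-2z+z_0,\qquad z\le u,\qquad|z-x|\le\Gamma_g,\qquad|z_0-x_0|\le\Gamma_g,$$

where the last inequality comes from $Y=0$.

The point $r_*$ is admissible, because

$$x_*\ge z_0-\mathrm{err}_*-\Gamma_g\ge(z_0+\Gamma_g)/2\ge x_0/2>0 .$$

Every admissible point has $x\ge(z_0-\Gamma_g)/2>2\Gamma_g$, and hence $u\ge x-\Gamma_g>0$. The selected point satisfies

$$\frac{x^2}u\ge\frac{x_*^2}{u_*}\ge2x_*-u_*\ge\mu,\qquad\text{where}\quad\mu:=z_0-\mathrm{err}_*-2\Gamma_g>\frac{z_0}2 .$$

It follows that $\mu\le x^2/(x-\Gamma_g)\le x+2\Gamma_g$. In the other direction, $x\le x_0\le z_0+\Gamma_g\le\mu+R$. Hence $|x-\mu|\le R$, and

$$\mathrm{err}\le\frac{x^2}\mu-2x+2\Gamma_g+z_0=\frac{(x-\mu)^2}\mu+R\le R+\frac{2R^2}{z_0}.\qquad∎$$

### 8.8 Proof of Proposition 5.2

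Put $\gamma=c/3$, $k=\lfloor n^{1/2-\gamma}\rfloor$, $K=\lfloor\sqrt n\rfloor$, $r=\lceil2/\gamma\rceil$ and $C=6r$. Suppose that a procedure as in the statement exists.

Given a graph $G$, form $X$ by adding cliques on $K-1$ independent uniform $k$-sets, and run the procedure on $X$. Let $V_i$ consist of node $i$ and its neighbors along unflagged links. Report a planted clique if some $V_i$ has at most $(r+1)k$ nodes and spans at least $\frac12\binom{|V_i|}2+k^2/8$ edges of $G$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every set of at most $(r+1)k$ nodes in $G(n,1/2)$ spans half of its pairs, up to an error $O(k^{3/2}\sqrt{\log n})=o(k^2)$. Thus the false alarm probability vanishes.

Now suppose that $G$ has a clique planted on a uniform $k$-set $C_1$. Then $X$ is the union of a $G(n,1/2)$ graph and cliques on $K$ independent uniform sets $C_1,\dots,C_K$. Let $\mathcal A$ be the event that each node lies in at most $r$ of these sets. We have $\mathbb P(\mathcal A^c)\le n(Kk/n)^{r+1}\le1/n$.

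Let $f_i$ be the membership vectors, and set $\Theta_{ij}=(6f_i^Tf_j-3)\log n$. On $\mathcal A$ we have $\Theta\in\mathcal C(C\log n)$. Each $P_{ij}$ is within $n^{-3}$ of the indicator that $i$ and $j$ share a set. Hence $\mathrm{OPT}\le1$, and in model (2) the graph $T$ equals the union of the cliques with probability at least $1/2$. Conditioning on this event shows that, for any sets satisfying $\mathcal A$, the expected loss on our input is at most $2n^{3/2-c}$.

Let $\mathrm{err}(i)$ count the mistakes at links incident to $i$. On $\mathcal A$ we have $\sum_\ell\sum_{i\in C_\ell}\mathrm{err}(i)\le2r\,\mathrm{err}$. The sets are exchangeable, and $X$ depends on them symmetrically. Therefore

$$\mathbb E\Big[\mathbb 1_{\mathcal A}\sum_{i\in C_1}\mathrm{err}(i)\Big]\le\frac{4r\,n^{3/2-c}}K=o(k^2).$$

With probability $1-o(1)$, some $i\in C_1$ thus has $\mathrm{err}(i)\le k/4$. For this node, $|V_i|\le(r+1)k$ and $|V_i\cap C_1|\ge3k/4$. Apply the uniform edge count above to both $V_i$ and $V_i\cap C_1$ in the graph before planting. The number of edges that $V_i$ spans in $G$ then exceeds half of its pairs by at least $(9/64-o(1))k^2>k^2/8$. The test detects the clique, contradicting the hypothesis. ∎

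## References

[1] N. Suh, X. Huo, E. Heim and L. Seversky. Factor analysis on citations, using a combined latent and logistic regression model. arXiv:1912.00524, 2019.

[2] Z. Ma and Z. Ma. Exploration of large networks with covariates via fast and universal latent space model fitting. arXiv:1705.02372, 2017.

[3] C. Cui and G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446, 2026.

[4] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[5] T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR*, 2013.

[6] N. Spencer and C. Shalizi. Projective, sparse, and learnable latent position network models. arXiv:1709.09702, 2017.

[7] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

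[8] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[9] T. Cai, T. Liang and A. Rakhlin. On detection and structural reconstruction of small-world random networks. *IEEE Trans. Netw. Sci. Eng.*, 2017.

[10] S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang. A quest to unravel the metric structure behind perturbed networks. *SoCG*, 2017.

[11] C. Mao, A. Wein and S. Zhang. Detection-recovery gap for planted dense cycles. arXiv:2302.06737, 2023.

[12] I. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.

[13] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[14] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[15] M. du Plessis, G. Niu and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. *ICML*, 2015.

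[16] C.-J. Hsieh, N. Natarajan and I. Dhillon. PU learning for matrix completion. *ICML*, 2015.

[17] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[18] W. S. Lee and B. Liu. Learning with positive and unlabeled examples using weighted logistic regression. *ICML*, 2003.

[19] J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.

[20] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[21] P. Kothari, S. Vempala, A. Wein and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023.

[22] A. Göbel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

[23] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.

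[24] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[25] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[26] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[27] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
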